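# Most Convolutional Networks and Transformers Are Almost Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distribution-free PTAS for learning random networks with weight sharing. It covers convolutional networks and transformers of constant depth, and their residual versions of any depth under $1/\sqrt{\text{depth}}$ scaling. For a network with $P$ weights, error $\epsilon$ is reached with $P^{O(\epsilon^{-2})}$ examples and network evaluations. The widths are arbitrary, and in the absence of attention the weights need not be Gaussian. For Gaussian ReLU networks of constant depth, fully connected or convolutional, the exponent drops to $\tilde O(\epsilon^{-4/3})$. Both exponents are optimal for mean-square approximation by a linear space, the second up to logarithms. The earlier PTAS for wide fully connected networks approximates the target by a low-degree polynomial in the input. We show that convolutional networks can have no such approximation.

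## 1 Introduction

Neural networks are hard to learn in the worst case, yet they are trained successfully every day. One way to study this gap is to draw the target network at random. Daniely, Srebro and Vardi [1] showed that a wide, fully connected network of constant depth with Gaussian Xavier weights can be learned to any constant accuracy in polynomial time, under any input distribution on the sphere. They asked whether convolutional networks can be handled as well. They also asked about removing the width assumption, reaching the exponent $O(\epsilon^{-2})$ at every constant depth, and allowing the depth to grow.

In this paper we prove one theorem for a broad family of architectures, built from convolutions, Lipschitz activations, pooling, normalization, attention and residual connections. It answers the first three questions, and it answers the fourth for residual networks. For ReLU networks we go below the requested exponent.

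The theorem of [1] says that a random network is close to a constant-degree polynomial in its input. We show that this statement is false for convolutional networks: at depth two, constant accuracy can already require degree $d^{\Omega(1)}$ in dimension $d$.

Our main technical idea is to fix the input and expand the network in its *weights*. A small random perturbation of all the weights barely moves the output, so the output is close to a low-degree function of the weights. The coefficients of this function may depend on the input in a complicated way, but there are only polynomially many of them. It follows that a random network is close to the span of polynomially many independent copies of itself, and SGD finds a good combination of these copies.

### 1.1 Results

As in [1], norms and inner products are normalized: $\|x\|^2=\frac1d\sum_a x_a^2$ for $x\in\mathbb R^d$. The weights $\theta=(\theta_1,\dots,\theta_P)$ are drawn independently from a law $\mu$ with mean $0$, variance $1$ and fourth moment $\kappa<\infty$. A Xavier matrix with $m$ columns has distinct weights, divided by $\sqrt m$, as its entries.

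We define *networks* recursively and assign each a *cost*. There are three basic networks.

1. A **linear layer** is a map $z\mapsto A(\theta)z$, where $A(\theta)=\sum_k\theta_kA_k$ for fixed matrices $A_k$ and $\mathbb E\|A(\theta)z\|^2\le\|z\|^2$ for all $z$. Its cost is $2$. Examples are Xavier matrices and Xavier convolutions with circular or zero padding.
2. A **fixed layer** is a deterministic $L$-Lipschitz map $g$ with $\|g(0)\|\le L$. Its cost is $1+2L^2$. Examples are activations, rescaling, average pooling, and max pooling over bounded windows.
3. An **attention head**, allowed when $\mu$ is Gaussian, acts on $(z_1,\dots,z_T)\in(\mathbb R^m)^T$. Put $u_a=\nu(z_a)$, where $\nu$ is an $L$-Lipschitz map into the unit ball of $\mathbb R^m$, such as layer normalization with a positive stabilizing constant. Let $Q,K$ be independent $h\times m$ Xavier matrices with $h\ge32$. The output is
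$$y_a=\sum_{b\in I_a}p_{ab}u_b,\qquad p_{ab}=\frac{e^{s_{ab}}}{\sum_{b'\in I_a}e^{s_{ab'}}},\qquad s_{ab}=\frac{(Qu_a)^\top Ku_b}{\sqrt h}.$$
Here either $I_a=\{1,\dots,T\}$ for all $a$, or $I_a=\{1,\dots,a\}$ for all $a$. The cost is $C_0(1+L^2)$ for an absolute constant $C_0$. Value and output projections are separate linear layers.

Networks with disjoint sets of weights can be combined by three rules.

4. A **composition** costs the product of the costs.
5. A **concatenation** $z\mapsto(F_1(z),\dots,F_H(z))$ costs the maximum of the costs.
6. If $F$ has cost $\Lambda$ and ends with a linear layer, the **residual block** $z\mapsto z+\alpha F(z)$ costs $1+\alpha^2\Lambda$.

The cost does not depend on the input dimension, the widths, the filter sizes, the number of heads or the context length. It is therefore constant at constant depth. Moreover, a stack of $i$ residual blocks with $\alpha=1/\sqrt i$ and branches of cost $\Lambda_0$ costs at most $e^{\Lambda_0}$, however large $i$ is.

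**Theorem 1.1.** *For every $\mu$, $P$ and integer $n\ge2$ there are orthonormal functions $\chi_1,\dots,\chi_N$ of the weights, with $N\le(9\sqrt\kappa P)^n$, such that the following holds. Let $f_\theta$ be a network with $P$ weights and cost $\Lambda$, and put $\Phi_s(x)=\mathbb E_\theta[\chi_s(\theta)f_\theta(x)]$. Then for every $x\in\mathbb R^d$,*
$$\mathcal E_n(x):=\mathbb E_\theta\Big\|f_\theta(x)-\sum_{s=1}^N\chi_s(\theta)\Phi_s(x)\Big\|^2\le\frac{4\Lambda(1+\|x\|^2)}{n}.$$
*If $\mu$ is Gaussian, the $\chi_s$ are the Hermite polynomials of degree less than $n$. If, in addition, $f_\theta$ is a Xavier matrix followed by a network, the approximant agrees on the unit sphere with a polynomial in $x$ of degree less than $n$.*

Specific activations give faster rates. A *plain network* of depth $i\ge2$ has the form $A^i\circ\sigma\circ\cdots\circ\sigma\circ A^1$, where $\sigma$ acts coordinatewise and each $A^j$ is a linear layer of the following kind. Its $(v,b)$ entry is a constant $c_{vb}$ times a single weight, no weight occurs twice in one row, and $\sum_bc_{vb}^2\le1$. Fully connected and convolutional Xavier networks are plain.

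**Theorem 1.2.** *Let $f_\theta$ be a plain network of depth $i$ with Gaussian weights and arbitrary widths.*

*(a) Let $\sigma(u)=\sqrt2\max(u,0)$. There is an absolute constant $C$ such that for all $x$ and all $n\ge4$,*
$$\mathcal E_n(x)\le\|x\|^2\min\Big\{\frac{2i}{n},\ \frac{C^i(\ln n)^{i-2}}{n^{3/2}}\Big\}.$$

*(b) Let $L\ge1$, $|\sigma(0)|\le L$, and $|\sigma^{(m)}|\le L^m m!$ on $\mathbb R$ for all $m\ge1$. Suppose every coordinate of $A^1x$ has variance at most $1$. Then for every integer $r\ge1$ we have $\mathcal E_n(x)\le e^{2-2r}$ whenever $n\ge C_{L,i}\,r^i$. If $|\sigma^{(m)}|\le L^m\sqrt{m!}$, then $n\ge C_{L,i}\,r^{i-1}$ suffices.*

The condition on $x$ in (b) holds on $[-1,1]^d$. It also holds on the unit ball if $A^1$ is fully connected. The first derivative condition holds for tanh, the logistic function and softplus. The second holds for erf and GELU.

The learner never has to compute $\chi_s$ or $\Phi_s$. It only has to sample and evaluate networks.

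**Corollary 1.3.** *Let $\mathcal D$ be a distribution on $\mathbb R^d$ with $\mathbb E_{x\sim\mathcal D}\,\mathcal E_n(x)\le\epsilon^2$ and $\mathbb E_{\theta,x}\|f_\theta(x)\|^2\le B$. Draw $\theta$, and then draw i.i.d. examples $(x,y)$, where $x\sim\mathcal D$ and $y$ is any integrable label whose law may depend on $(x,\theta)$. SGD on the coefficients of a linear combination of independent copies of the network uses $\mathrm{poly}(N,B,1/\epsilon)$ examples and network evaluations, and returns $\hat f$ with*
$$\mathbb E\|\hat f(x)-y\|\le\mathbb E\|f_\theta(x)-y\|+4\epsilon .$$
*The expectation includes $\theta$ and the training. For every $\mathcal D$ with $\mathbb E\|x\|^2\le1$, one can take $B=2\Lambda$ and $n=\max(2,\lceil8\Lambda/\epsilon^2\rceil)$.*

Taking $y=f_\theta(x)$ gives the PTAS. For plain ReLU networks one can take $B=1$, so polylogarithmic depth gives quasi-polynomial time.

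The table compares the exponents of the network size at constant depth $i$, up to constant factors. The middle column comes from inserting the Hermite tail of each activation into [1, Theorem 1.1]. It requires wide fully connected layers, Gaussian weights and inputs on the sphere.

| Activation | Exponent in [1] | Exponent here |
|---|---|---|
| Lipschitz | $\epsilon^{-(i-1)2^{i-1}}$ | $\epsilon^{-2}$ |
| ReLU | $\epsilon^{-(i-1)2^i/3}$ | $\epsilon^{-4/3}\log^{2(i-2)/3}(1/\epsilon)$ |
| tanh | $\log^{2(i-1)}(1/\epsilon)$ | $\log^{i}(1/\epsilon)$ |
| erf | $\log^{i-1}(1/\epsilon)$ | $\log^{i-1}(1/\epsilon)$ |

Our last result shows that polynomials in the input cannot replace the features $\Phi_s$. It also shows that no other linear space gives better powers of $1/\epsilon$ in mean square.

**Theorem 1.4.** *There is an absolute constant $c>0$ such that the following hold for Gaussian weights.*

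*(a) For every large $d$ there is a distribution $\mathcal D$ on the unit sphere of $\mathbb R^d$ such that, for every number of channels $m$, the convolutional ReLU network $f_\theta(x)=\frac1{\sqrt{md}}\sum_{j\le m}\sum_{a\le d}v_{ja}\sigma(w_jx_a)$ satisfies*
$$\mathbb E_\theta\inf_{\deg p\le cd^{1/8}}\mathbb E_{x\sim\mathcal D}|f_\theta(x)-p(x)|\ge c .$$

*(b) Let $f_\theta(x)=v\,\sigma(w^\top x/\sqrt d)$, so that $P=d+1$. Let $\mathcal D$ be uniform on $\{\pm1\}^d$, and let $\mathcal V\subset L^2(\mathcal D)$ be a subspace of dimension at most $\frac12(d/n)^{n/2}$. Then $\mathbb E_\theta\,\mathrm{dist}(f_\theta,\mathcal V)^2$ is at least $cn^{-3/2}$ for ReLU, and at least $c/n$ for the $1$-Lipschitz activation $\sigma(u)=\sin(\sqrt{2n}\,u)/\sqrt{2n}$.*

### 1.2 Related work

**Learning neural networks efficiently.** The closest work is [1], whose learning model we use. Its proof replaces each activation by a polynomial, so the degrees multiply across layers. Other algorithms restrict the inputs or the target. Examples include fixed-parameter learning of deep ReLU networks on Gaussian inputs [2], fully polynomial learning of positive combinations of ReLUs [3], and learning of hierarchical models [4].

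**Hardness of learning neural networks.** Under an average-case assumption, random networks are hard to learn when the input distribution may depend on the weights [5]. Here, as in [1], the distribution is fixed first. Statistical query lower bounds for deep random networks appear in [6]. Limits of linear methods were proved in [7, 8], and Theorem 1.4(b) is a standard spectral argument of that kind.

**Spectra of random networks.** At infinite width, a fully connected network is described by a compositional kernel [9], whose spectrum was studied in [10, 11]. Bietti and Bach [12] showed that deep and shallow ReLU kernels have the same spectral decay. Theorem 1.2(a) is an analogue at finite width and with weight sharing. The stabilizing effect of $1/\sqrt{\text{depth}}$ residual scaling is well known [13]. Noise stability with respect to the input was studied in [14, 15].

**Techniques.** The passage from noise stability to low degree is classical in learning theory, where it is applied to the input [16, 17]. Expansions in random parameters are known as polynomial chaos, and are used to approximate solutions of parametric equations by linear spaces [18]. Karchmer [19] studied learning of random targets through the function that evaluates a description on an input. Karchmer and Malach [20] related random features to an average-case dimension complexity. Our learner is a random feature method [21]. Theorem 1.4(a) uses symmetrization and Markov's inequality as in [22]. The failure of uniform polynomial approximation in infinite dimensions goes back to [23].

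## 2 Proof of Theorem 1.1

### 2.1 Notation

We write $\operatorname{avg}$ for a uniform average, $|\cdot|_2$ for the unnormalized Euclidean norm, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The letter $C$ denotes absolute constants that may change from line to line.

For $0<t\le1$, a *$t$-coupling* is a pair $(\theta,\theta')$ whose coordinate pairs $(\theta_k,\theta'_k)$ are i.i.d., have both marginals equal to $\mu$, and have correlation $\rho\ge1-t$. If $\mu$ is Gaussian, we also require the pairs to be jointly Gaussian.

### 2.2 Some preliminaries

We use two facts about Gaussian space [24]. First, a square-integrable $F$ is the orthogonal sum of its Hermite components $F^{=k}$. This decomposition commutes with rotations, and for $\rho$-correlated Gaussian vectors,
$$\mathbb E\langle F(\theta),F(\theta')\rangle=\sum_k\rho^k\,\mathbb E\|F^{=k}\|^2. \tag{1}$$
Second, a polynomial $Y$ of degree at most $k$ in jointly Gaussian variables satisfies
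$$\|Y\|_{L^p}\le(p-1)^{k/2}\|Y\|_{L^2}\qquad(p\ge2). \tag{2}$$
We also use Hardy's inequality, $\sum_a(\operatorname{avg}_{b\le a}\delta_b)^2\le4\sum_b\delta_b^2$.

### 2.3 From stability to approximation

**Lemma 2.1.** *For $n\ge2$ there are a subspace of $L^2(\mu^P)$ of dimension at most $(9\sqrt\kappa P)^n$, with orthogonal projection $\Pi$, and a $(2/n)$-coupling such that every square-integrable vector-valued $F$ satisfies*
$$\mathbb E\|F-\Pi F\|^2\le\mathbb E\|F(\theta)-F(\theta')\|^2 .$$
*If $\mu$ is Gaussian, the subspace consists of the polynomials of degree less than $n$, and the coupling is a $(1/n)$-coupling.*

*Proof.* For Gaussian $\mu$ take $\rho=1-1/n$. The dimension is at most $(P+1)^n$. By (1), the right side equals $2\sum_k(1-\rho^k)\mathbb E\|F^{=k}\|^2$, and $2(1-\rho^k)\ge2(1-1/e)>1$ for $k\ge n$.

For other $\mu$, we partition $\mathbb R$ into cells. One cell is $\{u:u^2>2\kappa n\}$. The rest of the line is cut into $\lceil2\sqrt\kappa n\rceil$ intervals of length at most $\sqrt{2/n}$. There are $q\le3\sqrt\kappa n$ cells, and
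$$\mathbb E\operatorname{Var}(\theta_1\mid\text{cell})\le\frac{\kappa}{2\kappa n}+\frac14\cdot\frac2n=\frac1n .$$
Independently for each $k$, draw $\theta_k'$ from $\mu$ with probability $1/n$. Otherwise draw it from $\mu$ conditioned on the cell of $\theta_k$. The correlation is
$$(1-1/n)\,\mathbb E\big(\mathbb E[\theta_1\mid\text{cell}]\big)^2\ge(1-1/n)^2\ge1-2/n.$$

The operator $g\mapsto\mathbb E[g(\theta_1')\mid\theta_1]$ on $L^2(\mu)$ has three orthogonal eigenspaces. The constants have eigenvalue $1$. The mean-zero functions that are constant on cells have eigenvalue $1-1/n$. The orthogonal complement of these has eigenvalue $0$.

Let $\mathcal T$ be the $P$-th tensor power of this operator, and let $\Pi$ project onto its eigenspaces with eigenvalues $(1-1/n)^k$, $k<n$. The rank of $\Pi$ is at most
$$\sum_{k<n}\binom Pkq^k\le(3\sqrt\kappa P)^n\sum_{k}\frac{n^k}{k!}\le(9\sqrt\kappa P)^n .$$
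All remaining eigenvalues lie in $[0,1/e]$. Hence
$$\mathbb E\|F(\theta)-F(\theta')\|^2=2\,\mathbb E\langle F,(I-\mathcal T)F\rangle\ge\mathbb E\|F-\Pi F\|^2.\qquad\square$$

The fourth moment was used only to count cells. With finite variance alone, finitely many cells still suffice, and the dimension is $O_{\mu,n}(P^n)$.

We now need a notion of stability that behaves well under composition. Put
$$V_t(z,z')=\|z-z'\|^2+t\,(2+\|z\|^2+\|z'\|^2).$$
Call a random map $F_\theta$ *$\Lambda$-stable* if, for all $z,z'$, all $t$ and all $t$-couplings,
$$\mathbb E\,V_t\big(F_\theta(z),F_{\theta'}(z')\big)\le\Lambda\,V_t(z,z').$$
We will show that a network of cost $\Lambda$ is $\Lambda$-stable.

### 2.4 Networks without attention

**Lemma 2.2.** *Linear layers and fixed layers are stable with their stated costs. Rules 4–6 turn stable networks into stable networks, with the stated costs.*

*Proof.* A linear layer satisfies $\sum_k\|A_kz\|^2\le\|z\|^2$. Distinct coordinate pairs are independent and centered, so
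$$\begin{aligned}
\mathbb E\|A(\theta)z-A(\theta')z'\|^2&=\rho\sum_k\|A_k(z-z')\|^2+(1-\rho)\sum_k\big(\|A_kz\|^2+\|A_kz'\|^2\big)\\
&\le\|z-z'\|^2+t(\|z\|^2+\|z'\|^2).
\end{aligned}\tag{3}$$
The layer does not increase second moments, so it is $2$-stable.

For a fixed layer, use $\|g(z)-g(z')\|^2\le L^2\|z-z'\|^2$ and $\|g(z)\|^2\le2L^2(1+\|z\|^2)$.

For a composition, condition on both copies of the inner weights. Apply the stability of the outer network, and then that of the inner one.

For a concatenation, $V_t$ of the outputs is a convex combination of its values on the blocks, because norms are normalized.

In a residual block, $F$ ends with a linear layer, so $\mathbb EF_\theta(z)=\mathbb EF_{\theta'}(z')=0$. The cross terms vanish, and
$$\mathbb EV_t\big(z+\alpha F_\theta(z),\,z'+\alpha F_{\theta'}(z')\big)=V_t(z,z')+\alpha^2\big[\mathbb EV_t(F_\theta(z),F_{\theta'}(z'))-2t\big].$$
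This is at most $(1+\alpha^2\Lambda)V_t(z,z')$. $\square$

### 2.5 General networks

For attention we must avoid any dependence on the context length. We do so by showing that each attention weight is $O(1/|I_a|)$ in $L^{5/2}$.

**Lemma 2.3.** *An attention head is $C_0(1+L^2)$-stable.*

*Proof.* Primes denote quantities computed from $(\theta',z')$. Let $\delta_b=\|u_b-u_b'\|\le L\|z_b-z_b'\|$. Since $Q$ and $K$ are independent,
$$\mathbb Es_{ab}s'_{ab}=\rho^2\langle u_a,u_a'\rangle\langle u_b,u_b'\rangle.$$
All the vectors $u_b,u_b'$ lie in the unit ball. Therefore
$$\mathbb E(s_{ab}-s'_{ab})^2\le\|u_a\otimes u_b-u_a'\otimes u_b'\|^2+2(1-\rho^2)\le(\delta_a+\delta_b)^2+4t .$$
The difference is a quadratic polynomial in Gaussians, so (2) gives
$$\|s_{ab}-s'_{ab}\|_{L^{10}}\le9(\delta_a+\delta_b+2\sqrt t). \tag{4}$$

Fix $a$, and let a bar denote the average over $b\in I_a$. The variable $s_{ab}-\bar s_a$ has the law of $\beta\,g^\top g'/\sqrt h$. Here $g,g'$ are independent standard Gaussian vectors in $\mathbb R^h$, and $\beta=\|u_a\|\|u_b-\bar u\|\le2$. Since $h\ge32$,
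$$\mathbb Ee^{\frac52(s_{ab}-\bar s_a)}\le(1-25/h)^{-h/2}\le C .$$
The same bound holds for $s'$. By Hölder's inequality it holds for $s^\tau=(1-\tau)s+\tau s'$, $0\le\tau\le1$.

Let $p^\tau$ be the attention weights for the scores $s^\tau$. Jensen's inequality in the denominator gives $p^\tau_{ab}\le e^{s^\tau_{ab}-\bar s^\tau_a}/|I_a|$. Thus
$$\|p^\tau_{ab}\|_{L^{5/2}}\le C/|I_a|. \tag{5}$$

Differentiating the softmax gives $\sum_b|\partial_\tau p^\tau_{ab}|\le2\sum_bp^\tau_{ab}|s_{ab}-s_{ab}'|$. Consequently,
$$\|y_a-y_a'\|\le\sum_{b\in I_a}p_{ab}\delta_b+2\int_0^1\sum_{b\in I_a}p^\tau_{ab}|s_{ab}-s'_{ab}|\,d\tau .$$
Take $L^2$ norms, and use (4), (5) and Hölder's inequality with $\frac25+\frac1{10}=\frac12$:
$$\big(\mathbb E\|y_a-y_a'\|^2\big)^{1/2}\le C\big(\delta_a+\operatorname{avg}_{b\in I_a}\delta_b+\sqrt t\big).$$
Now square and average over $a$. The middle term is handled by Jensen's inequality for full attention and by Hardy's inequality for causal attention. We get
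$$\mathbb E\|y-y'\|^2\le C(L^2\|z-z'\|^2+t).$$
Since $\|y\|,\|y'\|\le1$, the lemma follows. $\square$

### 2.6 Concluding the proof of Theorem 1.1

By induction on its construction, $f_\theta$ is $\Lambda$-stable. Taking $z=z'=x$ gives
$$\mathbb E\|f_\theta(x)\|^2\le\Lambda(1+\|x\|^2),\qquad\mathbb E\|f_\theta(x)-f_{\theta'}(x)\|^2\le2t\Lambda(1+\|x\|^2). \tag{6}$$
Let the $\chi_s$ be an orthonormal basis of the subspace in Lemma 2.1. That lemma and (6), with $t=2/n$, give the bound on $\mathcal E_n(x)$.

For the last assertion, write $f_\theta(x)=F(Wx,\eta)$, where $W$ is the first layer and $\eta$ lists the other weights. If $\|x\|=1$, the coordinates of $(Wx,\eta)$ are orthonormal linear forms in $\theta$. By rotation invariance, the approximant equals $\sum_{k<n}F^{=k}(Wx,\eta)$. The function $F$ does not depend on $x$, so this is a polynomial in $x$ of degree less than $n$. $\square$

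## 3 Proof of Theorem 1.2

### 3.1 Rotating the weights

To beat the rate $1/n$ we use higher differences. Let $\xi$ be an independent copy of $\theta$, and put
$$\theta(\phi)=\theta\cos\phi+\xi\sin\phi,\qquad X(\phi)=f_{\theta(\phi)}(x).$$
The process $X$ is stationary. For a smooth function $Y$ of $\phi$, write $[Y]_k=Y^{(k)}(0)/k!$.

**Lemma 3.1.** *(i) If $n\ge4$ and $\phi=\sqrt{2/n}$, then $\mathcal E_n(x)\le\mathbb E\|X(\phi)-2X(0)+X(-\phi)\|^2$.*

*(ii) If $X$ is smooth and $1\le r\le n$, then $\mathcal E_n(x)\le(r/n)^r\,\mathbb E\|[X]_r\|^2$.*

*Proof.* Let $b_k$ be the mean square of the degree-$k$ Hermite component of $\theta\mapsto f_\theta(x)$, so that $\mathcal E_n(x)=\sum_{k\ge n}b_k$. Let $Z_k$ be a sum of $k$ independent uniform signs. By (1),
$$\mathbb E\langle X(\phi),X(0)\rangle=\sum_kb_k\cos^k\phi=\sum_kb_k\,\mathbb E\cos(\phi Z_k).$$
Hence the $r$-th finite difference with step $\phi$ satisfies
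$$\mathbb E\|\Delta_\phi^rX\|^2=\sum_kb_k\,\mathbb E\big(2-2\cos(\phi Z_k)\big)^r, \tag{7}$$
and every term is nonnegative.

For $r=2$, the factor multiplying $b_k$ is $6-8\cos^k\phi+2\cos^k2\phi$. In (i) we have $\cos2\phi\ge0$, and $\cos^k\phi\le e^{-k\phi^2/2}\le1/e$ for $k\ge n$. The factor then exceeds $1$, which proves (i).

For (ii), $\phi^{-r}\Delta^r_\phi X$ is a weighted average of values of $X^{(r)}$. By stationarity, its mean square is at most $\mathbb E\|X^{(r)}(0)\|^2$. Divide (7) by $\phi^{2r}$ and let $\phi\to0$. Fatou's lemma gives
$$\sum_kb_k\,\mathbb EZ_k^{2r}\le(r!)^2\,\mathbb E\|[X]_r\|^2.$$
In the expansion of $Z_k^{2r}$, keep only the terms in which $r$ signs occur twice each. For $k\ge n$ this gives
$$\mathbb EZ_k^{2r}\ge\binom kr\frac{(2r)!}{2^r}\ge(n/r)^r(r!)^2.\qquad\square$$

### 3.2 ReLU networks

By homogeneity we may assume $\|x\|=1$. The normalized ReLU satisfies
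$$\sigma(a)^2+\sigma(-a)^2=2a^2,\qquad(\sigma(a)-\sigma(b))^2+(\sigma(-a)-\sigma(-b))^2\le2(a-b)^2 .$$
Under a Gaussian $t$-coupling, the two copies of a pre-activation have a joint law that is invariant under negation. So applying $\sigma$ increases neither second moments nor mean squared distances. By (3), the two copies $z,z'$ of layer $j$, before or after the activation, satisfy
$$\mathbb E\|z\|^2\le1,\qquad\mathbb E\|z-z'\|^2\le2jt. \tag{8}$$
Lemma 2.1 with $t=1/n$ gives $\mathcal E_n(x)\le2i/n$.

For the second bound we must control how often a neuron crosses the kink. Its conditional variance can be arbitrarily small, since a layer may be narrow or a patch nearly empty. We therefore compare the motion of each neuron with its own size. Fix $0<\gamma<1$ and define
$$\omega(R,S)=R^{1+\gamma/2}S^{-\gamma/2},\qquad\psi(a,b)=\omega\big((a-b)^2,\,a^2+b^2\big),$$
with $\omega(0,0)=0$. The function $\omega$ increases with $R$. It is convex and homogeneous of degree one, and hence subadditive. Also,
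$$\psi(\sigma(a),\sigma(b))\le2\psi(a,b). \tag{9}$$
This is clear if $a$ and $b$ have the same sign. If $a>0\ge b$, the left side is $2a^2$, while $\psi(a,b)\ge(a-b)^2\ge a^2$.

**Lemma 3.2.** *Let $(a,b)$ be a centered Gaussian pair, with $R=\mathbb E(a-b)^2$ and $S=\mathbb E(a^2+b^2)$. Then*
$$\mathbb E\psi(a,b)\le\frac{3\,\omega(R,S)}{1-\gamma},\qquad\mathbb E\big(|a-b|-|a|\big)_+^2\le6\,\omega(R,S).$$

*Proof.* Assume $S>0$. Let $m$ be whichever of $a,b$ has the larger variance $s^2$, so $s^2\ge S/2$. Realize $a,b$ as linear forms in a standard planar Gaussian with polar coordinates $(\varrho,\vartheta)$, chosen so that $m=s\varrho\cos\vartheta$. Then $|a-b|\le\sqrt R\,\varrho$. The variables $\varrho,\vartheta$ are independent, $\mathbb E\varrho^2=2$, and $\Pr(|\cos\vartheta|\le y)\le y$.

The first bound follows from
$$\psi(a,b)\le R^{1+\gamma/2}s^{-\gamma}\varrho^2|\cos\vartheta|^{-\gamma},\qquad\mathbb E|\cos\vartheta|^{-\gamma}\le\frac1{1-\gamma}.$$
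For the second, $|a|<|a-b|$ implies $|m|\le2|a-b|$, and so $|\cos\vartheta|\le\sqrt{8R/S}$. The expectation is therefore at most
$$2R\min\big(1,\sqrt{8R/S}\big)\le2R(8R/S)^{\gamma/2}\le6\,\omega(R,S).\qquad\square$$

Put $\phi=\sqrt{2/n}$. Superscripts $+,0,-$ denote values at $\theta(\phi),\theta(0),\theta(-\phi)$, and $Dz=z^+-2z^0+z^-$.

Consider the $j$-th linear layer, with input $z$ and output $u$. Condition on both $\theta$ and $\xi$ in the earlier layers. Then $(u_v^0,u_v^+)$ is a centered Gaussian pair. Let $R_v,S_v$ be its parameters as in Lemma 3.2, and define
$$\Omega_j=\mathbb E\operatorname{avg}_v\omega(R_v,S_v),\qquad U_j=\mathbb E\|Du\|^2 .$$

**Lemma 3.3.** $\Omega_j\le4\big(\frac{13}{1-\gamma}\big)^{j-1}\phi^{2+\gamma}$.

*Proof.* Put $q_b=(z_b^0)^2+(z_b^+)^2$. The weights within a row are distinct, so
$$S_v=\sum_bc_{vb}^2q_b,\qquad R_v=\sum_bc_{vb}^2\big(q_b-2z_b^0z_b^+\cos\phi\big)\le\sum_bc_{vb}^2\big((z_b^0-z_b^+)^2+\phi^2q_b\big).$$
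Use subadditivity, and then $(y+y')^{p}\le2(y^p+y'^p)$ with $p=1+\gamma/2$:
$$\omega(R_v,S_v)\le2\sum_bc_{vb}^2\big(\psi(z_b^0,z_b^+)+\phi^{2+\gamma}q_b\big).$$
The definition of a linear layer gives $\operatorname{avg}_v\sum_bc_{vb}^2y_b\le\operatorname{avg}_by_b$ for nonnegative $y$. Together with (8), this yields
$$\Omega_j\le2\,\mathbb E\operatorname{avg}_b\psi(z_b^0,z_b^+)+4\phi^{2+\gamma}.$$
The first term vanishes for $j=1$. For $j>1$, it is at most $\frac{12}{1-\gamma}\Omega_{j-1}$ by (9) and Lemma 3.2. The claim follows by induction. $\square$

**Lemma 3.4.** *We have $U_1\le\phi^4$ and $U_{j+1}\le8U_j+48\,\Omega_j+(4j+2)\phi^4$.*

*Proof.* A linear layer with input $z$ and output $u$ satisfies
$$Du=A(\theta)\big(\cos\phi\,Dz-2(1-\cos\phi)z^0\big)+\sin\phi\,A(\xi)(z^+-z^-).$$
Given the earlier layers, the two terms are independent and centered. For the first layer this gives $U_1\le4(1-\cos\phi)^2\le\phi^4$.

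The vectors $\theta(\phi)$ and $\theta(-\phi)$ have correlation $\cos2\phi\ge1-2\phi^2$. So if $z$ is the output of the $j$-th activation, (8) gives
$$U_{j+1}\le2\,\mathbb E\|Dz\|^2+2\phi^4+4j\phi^4 .$$

It remains to bound $Dz$. For real $a,\delta$,
$$\sigma(a+\delta)-2\sigma(a)+\sigma(a-\delta)=\sqrt2\,(|\delta|-|a|)_+ .$$
Let $z=\sigma(u)$, and apply this with $a=u_v^0$ and $\delta=u_v^+-u_v^0$. Since $u_v^--(a-\delta)=Du_v$, we get
$$|Dz_v|\le\sqrt2\,|Du_v|+\sqrt2\,\big(|u_v^+-u_v^0|-|u_v^0|\big)_+ .$$
Lemma 3.2 now gives $\mathbb E\|Dz\|^2\le4U_j+24\,\Omega_j$. $\square$

Only $\Omega_1,\dots,\Omega_{i-1}$ enter the recursion for $U_i$. The last two lemmas therefore give
$$U_i\le C^i(1-\gamma)^{-(i-2)}\phi^{2+\gamma}.$$
Take $\gamma=1-1/\ln n$, so that $\phi^{2+\gamma}\le\sqrt e\,(2/n)^{3/2}$. By Lemma 3.1(i), $\mathcal E_n(x)\le U_i$. This proves part (a). $\square$

### 3.3 Smooth activations

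Fix $r$. Put $p_k=2r/\max(k,1)$ for $0\le k\le r$, and put $M_j=(8L\sqrt r)^j$. We view every neuron as a function of $\phi$.

**Lemma 3.5.** *Every hidden neuron $z=\sigma(u)$ in layer $j$ satisfies, for $0\le k\le r$,*
$$\|[u]_k\|_{L^{p_k}}\le4\sqrt r\,M_{j-1}^{\max(k,1)},\qquad\|[z]_k\|_{L^{p_k}}\le M_j^{\max(k,1)} .$$

*Proof.* We use induction on $j$. For $j=1$, the variable $[u]_k$ is a centered Gaussian of variance at most $1$, so the first bound follows from (2).

For $j>1$, write $u=\sum_bc_b\theta_b(\phi)z_b(\phi)$. Then
$$[u]_k=\sum_{l=0}^k\frac1{l!}\sum_bc_b\,\theta_b^{(l)}(0)\,[z_b]_{k-l}.$$
Given the earlier layers, each inner sum is a centered Gaussian of variance $\sum_bc_b^2[z_b]_{k-l}^2$. Apply (2), the triangle inequality in $L^{p/2}$, and $\sum_bc_b^2\le1$. For $p\ge2$ this gives
$$\|[u]_k\|_{L^p}\le e\sqrt{p-1}\,\max_{b,\ l\le k}\|[z_b]_l\|_{L^p}. \tag{10}$$
Since $p_k\le p_l\le2r$ for $l\le k$, the induction hypothesis gives the first bound.

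For the second bound, first let $k=0$. Then $\|z(0)\|_{L^{2r}}\le L+4L\sqrt rM_{j-1}\le M_j$. For $k\ge1$, the chain rule gives
$$[z]_k=\sum_{m=1}^k\frac{\sigma^{(m)}(u(0))}{m!}\sum_{\substack{k_1+\dots+k_m=k\\k_1,\dots,k_m\ge1}}\ \prod_{s=1}^m[u]_{k_s}.$$
There are $2^{k-1}$ terms in all, and in each of them $\sum_s1/p_{k_s}=1/p_k$. Hölder's inequality yields
$$\|[z]_k\|_{L^{p_k}}\le(2M_{j-1})^k\max_{1\le m\le k}\frac{\sup|\sigma^{(m)}|}{m!}(4\sqrt r)^m. \tag{11}$$
This is at most $(2M_{j-1})^k(4L\sqrt r)^k=M_j^k$. $\square$

Apply (10) with $p=2$ to each output neuron. This gives $\mathbb E\|[X]_r\|^2\le e^2M_{i-1}^{2r}$. By Lemma 3.1(ii),
$$\mathcal E_n(x)\le e^2\big(rM_{i-1}^2/n\big)^r .$$
Since $rM_{i-1}^2=(8L)^{2i-2}r^i$, the first claim of (b) follows.

Now suppose $|\sigma^{(m)}|\le L^m\sqrt{m!}$. The maximum in (11) is then at most $\max_m(4L\sqrt r)^m/\sqrt{m!}\le e^{8L^2r}$. So in the last hidden layer,
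$$\|[z]_k\|_{L^2}\le\big(2e^{8L^2}M_{i-2}\big)^r\qquad(0\le k\le r).$$
The case $k=0$ holds because $4L\sqrt r\le e^{8L^2r}$. We may therefore replace $M_{i-1}$ by $2e^{8L^2}M_{i-2}$ in the bound on $\mathcal E_n(x)$. This saves one power of $r$ and completes the proof. $\square$

## 4 Proof of Corollary 1.3

Put $M=\lceil NB^2/\epsilon^4\rceil$, $T=\lceil NB/\epsilon^2\rceil$ and $\eta=\epsilon/(MB)$. The learner draws independent weight vectors $\theta^1,\dots,\theta^M$ and sets $h_a=\sum_ja_jf_{\theta^j}$. Starting from $a=0$, it runs $T$ steps of SGD with step size $\eta$ on the convex loss $\|h_a(x)-y\|$. It returns $\hat f=h_{\bar a}$, where $\bar a$ is the average iterate.

**Lemma 4.1.** *There is $a^*=a^*(\theta,\theta^1,\dots,\theta^M)$ with $\mathbb E|a^*|_2^2\le N/M$ and $\mathbb E\|h_{a^*}(x)-f_\theta(x)\|\le3\epsilon$.*

*Proof.* Write $\|g\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}\|g(x)\|^2$, and let $G=\{\theta:\|f_\theta\|_{\mathcal D}\le B/\epsilon\}$. The second moment bound gives
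$$\mathbb E\|f_\theta-1_G(\theta)f_\theta\|_{\mathcal D}\le\epsilon.$$

Take an orthonormal basis $(\tilde\chi_s)$ of the span of the functions $1_G\chi_s$, and put $k(\theta,\theta')=\sum_s\tilde\chi_s(\theta)\tilde\chi_s(\theta')$. This kernel vanishes outside $G\times G$, and $\mathbb Ek(\theta,\theta^1)^2\le N$.

The function $g_\theta=\mathbb E_{\theta^1}[k(\theta,\theta^1)f_{\theta^1}]$ is the orthogonal projection of $1_Gf_\theta$ onto that span. It approximates $1_Gf_\theta$ at least as well as $\sum_s1_G\chi_s\Phi_s$ does. Hence
$$\mathbb E\|1_G(\theta)f_\theta-g_\theta\|_{\mathcal D}^2\le\epsilon^2.$$

Set $a_j^*=k(\theta,\theta^j)/M$, so that $\mathbb E|a^*|_2^2\le N/M$. Given $\theta$, the function $h_{a^*}$ is an average of $M$ i.i.d. terms with mean $g_\theta$. Thus
$$\mathbb E\|h_{a^*}-g_\theta\|_{\mathcal D}^2\le\frac1M\,\mathbb E\big[k(\theta,\theta^1)^2\|f_{\theta^1}\|_{\mathcal D}^2\big]\le\frac{NB^2}{M\epsilon^2}\le\epsilon^2 .$$
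The triangle inequality and Jensen's inequality finish the proof. $\square$

Every subgradient of the loss has squared Euclidean norm at most $\sum_j\|f_{\theta^j}(x)\|^2$, whose expectation is at most $MB$. The iterates $a_t$ and subgradients $v_t$ satisfy [25, Lemma 14.1]
$$\sum_{t\le T}(a_t-a^*)^\top v_t\le\frac{|a^*|_2^2}{2\eta}+\frac\eta2\sum_{t\le T}|v_t|_2^2 .$$
Take expectations, first over the examples and then over all the weights. By convexity,
$$\mathbb E\|\hat f(x)-y\|-\mathbb E\|h_{a^*}(x)-y\|\le\frac{N}{2\eta TM}+\frac{\eta MB}2\le\epsilon .$$
Together with Lemma 4.1, this gives the error bound. The stated values of $B$ and $n$ come from (6) and Theorem 1.1. $\square$

## 5 Proof of Theorem 1.4

### 5.1 Polynomials in the input

The hard distribution mixes sparse inputs of many different sparsities. Form $q=\lfloor d/2\rfloor$ disjoint pairs of coordinates. Let $K$ be the largest integer with $4K^4\le q$, and put $n=\lfloor\sqrt K/2\rfloor=\Theta(d^{1/8})$.

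For an integer $\ell\in[K,K^2]$, put $k=4\ell^2$ and define $\mathcal D_\ell$ as follows. Choose $k$ distinct pairs uniformly, and select one coordinate uniformly from each. Set the selected coordinates to $\pm\sqrt{d/k}$ with independent uniform signs, and set the rest to $0$. The resulting vector has norm $1$.

**Lemma 5.1.** *There are reals $\lambda_\ell$, $K\le\ell\le K^2$, with $\sum_\ell|\lambda_\ell|\le2$, such that $H(0)=\sum_\ell\lambda_\ell H(1/\ell)$ for every univariate polynomial $H$ of degree at most $n$.*

*Proof.* Let $M$ be the maximum of $|H|$ on $[0,1/K]$. Markov's inequality for polynomials gives $|H'|\le2n^2KM\le K^2M/2$ on this interval. Every point of the interval is within $K^{-2}$ of a node $1/\ell$. Hence $|H(0)|\le M\le2\max_\ell|H(1/\ell)|$. The claim follows from the Hahn–Banach theorem. $\square$

Let $\mathcal D$ be the mixture of the $\mathcal D_\ell$ with weights proportional to $|\lambda_\ell|$. It does not depend on $\theta$.

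Since $\sigma(u)=(|u|+u)/\sqrt2$, we can write
$$f_\theta(x)=\frac1{\sqrt d}\sum_a\big(\alpha_a|x_a|+\beta_ax_a\big),\qquad\alpha_a=\frac1{\sqrt{2m}}\sum_jv_{ja}|w_j| .$$
Let $\Gamma$ be the average of $|\alpha_a-\alpha_{a'}|$ over the pairs $\{a,a'\}$. Then $\mathbb E\Gamma=\sqrt{2/\pi}\,\mathbb E\|w\|\ge2/\pi$.

Now fix $\theta$. In each pair, call the coordinate with the larger $\alpha$ *high* and the other *low*. Under $\mathcal D_\ell$, let $k/2+J$ be the number of selected high coordinates. Define
$$T_\ell g=\frac1\ell\sum_{j=1}^\ell\big(\mathbb E_{\mathcal D_\ell}[g\mid J=j]-\mathbb E_{\mathcal D_\ell}[g\mid J=-j]\big).$$
The variable $J$ is a centered binomial with standard deviation $\ell$. By Stirling's formula, $\Pr(J=j)\ge1/(C\ell)$ for $|j|\le\ell$. Therefore
$$|T_\ell g|\le C\,\mathbb E_{\mathcal D_\ell}|g|. \tag{12}$$
For $g=f_\theta$, the $j$-th summand is $2j\Gamma/\sqrt k=j\Gamma/\ell$. Thus $T_\ell f_\theta=(1+1/\ell)\Gamma/2$.

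**Lemma 5.2.** *If $\deg p\le n$, there is a polynomial $G$ of degree at most $n$, with $G(0)=0$, such that $T_\ell p=G(1/\ell)$ for all $K\le\ell\le K^2$.*

*Proof.* It suffices to treat a monomial. Its conditional expectation vanishes unless all its exponents are even and its variables come from distinct pairs. In that case, let it have degree $2s$, with $r_+$ high variables and $r_-$ low variables. Then $r_++r_-\le s$. Writing $(y)_r$ for a falling factorial, the conditional expectation given $J=j$ is
$$\Big(\frac dk\Big)^s\frac{(k/2+j)_{r_+}(k/2-j)_{r_-}}{(q)_{r_++r_-}} .$$
This is a polynomial of total degree at most $s$ in $j/k$ and $1/k$. Only odd powers of $j/k$ survive in $T_\ell$.

For $a\ge1$, the sum $\sum_{j\le\ell}j^a$ is a polynomial in $\ell$ of degree $a+1$ with no constant term. Hence $\frac1\ell\sum_{j\le\ell}(j/k)^a$ is a fixed linear combination of $\ell^{-a},\dots,\ell^{-2a}$. Since $1/k=\ell^{-2}/4$, the claim follows. $\square$

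Apply Lemma 5.1 to $H(y)=(1+y)\Gamma/2-G(y)$. By (12), every $p$ of degree at most $n$ satisfies
$$\Gamma/2=\sum_\ell\lambda_\ell\,T_\ell(f_\theta-p)\le2C\,\mathbb E_{\mathcal D}|f_\theta-p| .$$
Taking the infimum over $p$ and then the expectation over $\theta$ proves (a). $\square$

### 5.2 Arbitrary linear spaces

Let $a_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put $\tau=\sum_{k\ge n}a_k^2$. By (1), the second moment operator $\Sigma$ of $f_\theta$ on $L^2(\mathcal D)$ has kernel $\sum_ka_k^2\langle x,x'\rangle^k$. Each term is positive semidefinite.

Let $\Sigma'$ be the part with $k\ge n$. Its trace is $\tau$. Its operator norm is at most its Hilbert–Schmidt norm, which is at most
$$\tau\big(\mathbb E\langle x,x'\rangle^{2n}\big)^{1/2}\le\tau\big((2n-1)!!/d^n\big)^{1/2}\le\tau(n/d)^{n/2}.$$
If $\Pi_{\mathcal V}$ is the projection onto $\mathcal V$, then
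$$\mathbb E\,\mathrm{dist}(f_\theta,\mathcal V)^2=\operatorname{tr}\big((I-\Pi_{\mathcal V})\Sigma\big)\ge\operatorname{tr}\big((I-\Pi_{\mathcal V})\Sigma'\big)\ge\tau/2 .$$

For ReLU, $\sum_ka_k^2\rho^k=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, see [9]. The second derivative of this function is $1/(\pi\sqrt{1-\rho^2})$. So $a_k^2=\Theta(k^{-5/2})$ for even $k\ge2$, and $\tau=\Theta(n^{-3/2})$.

For the sine activation, $\sum_ka_k^2\rho^k=e^{-2n}\sinh(2n\rho)/(2n)$. So $2n\tau$ is the probability that a Poisson variable of mean $2n$ is odd and at least $n$. This probability is positive for every $n$ and tends to $1/2$. Hence $\tau=\Omega(1/n)$, which proves (b). $\square$

## 6 Conclusion and future work

Stability in the weights is enough to make a random network almost learnable. This property survives weight sharing, attention, narrow layers and unbounded residual depth, including in cases where polynomial approximation in the input fails.

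Our running time is not polynomial in $1/\epsilon$. Theorem 1.4(b) rules out better powers of $1/\epsilon$ in the exponent for mean-square approximation by a linear space, but it does not constrain nonlinear learners. Other open directions are (i) removing the logarithm from Theorem 1.2(a), (ii) allowing the same weights to be reused across layers, as in recurrent networks, and (iii) finding a PTAS for convolutional ReLU networks of unbounded depth without residual connections.
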